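# Minimizing Variance over All Estimands of a Discrete Causal Effect Query Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

An identifiable causal effect usually has many estimands, and one would like the one with least asymptotic variance. We determine the computational cost of this choice. The input is a discrete causal model, given by its probability tables, with a positive observational distribution.

Deciding whether some algebraic estimand has variance below a given threshold is PSPACE-complete. Approximating the minimum within any constant factor is PSPACE-hard, even for randomized 2×2 factorial experiments with bounded domains and diagrams of treewidth two, where the effect itself takes linear time to compute. Hence no polynomial-time algorithm can always evaluate a nearly efficient influence function, unless PSPACE = BPP.

Narrower questions are easier when treewidth and domains are bounded. The variance of any given back-door or front-door set has a fully polynomial approximation scheme. Approximating the variance of the best such set is NP-complete as a gap problem.

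## 1 The Problem

Raichev, Dechter, Tian and Ihler [2026] ask which estimand to use for a query $\mathbb E[Y\mid do(X=x^*)]$, with asymptotic variance as the criterion. They give a graphical rule for some pairs of front-door sets. When no rule applies, they compare candidates numerically, by the bootstrap or through Fisher information.

This approach needs a list of candidates. The underlying goal is a procedure that takes a diagram and a distribution and returns the best estimand of all. Bounded treewidth makes inference tractable, so one may hope that it makes this choice tractable too.

We remove all statistical difficulty by giving the algorithm the true model. For bounded treewidth and bounded domains, the picture is as follows.

| Task | Complexity |
|---|---|
| Compute the effect | Linear time (known) |
| Approximate the variance of a given adjustment set | Polynomial time (Theorem 3) |
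| Approximate the variance of the best adjustment set | NP-complete (Theorem 2) |
| Approximate the variance of the best estimand | PSPACE-complete (Theorem 1) |

## 2 Motivating Example

Two binary treatments $X$ and $D$ are randomized independently, with $P(X=1)=\pi$ and $P(D=1)=1/2$. Treatment $X$ may affect measurements $\mathbf B$ and an outcome $Y$. Treatment $D$ may affect other measurements $\mathbf C$:

$$X\to(\mathbf B,Y)\leftrightarrow \mathbf C\leftarrow D .$$

The obvious estimand for $\mathbb E[Y\mid do(X=1)]$ is $\mathbb E[Y\mid X=1]$, but there are many others. Take any functions $g_0,g_1,k$ and any constant $a$. Put $r_d=g_d(\mathbf C)-(-1)^dk(\mathbf B)/2$ and

$$\Psi=\mathbb E[Y\mid X=1]-a\sum_{d=0}^1\Big(\mathbb E[r_d\mid X=1,D=d]-\mathbb E[r_d\mid X=0,D=d]\Big).\tag{1}$$

The $g_d$ terms cancel across values of $X$, because $X\perp(D,\mathbf C)$. The $k$ terms cancel across values of $D$, because $D\perp(X,\mathbf B,Y)$. So (1) is valid for every model on the diagram.

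Now suppose that $\mathbf B$ reveals a latent state $u$, that $\mathbf C$ reveals a partial view $c_D(u)$, and that $Y$ is a fair sign. Suppose also that

$$Y=g_0(c_0(u))+g_1(c_1(u)).$$

Taking $k=g_0\circ c_0-g_1\circ c_1$ and $a=1-\pi$ then lowers the variance from $1/\pi$ to $1$, as though every subject had been treated. We will show that the existence of such $g_0,g_1$ can encode any polynomial-space computation.

## 3 Background

**Structural causal models.** A diagram $\mathcal G$ is an acyclic directed mixed graph on observed variables $\mathbf V$ with finite domains. In a structural causal model (SCM) on $\mathcal G$:

- each bidirected edge carries an independent latent variable;
- each observed variable is drawn given its parents and its incident latents;
- $X$ and $Y$ are single variables, and $Y$ takes rational values.

An **input model** $M$ has finite latents, rational probability tables and a strictly positive observational distribution $P$. The query $\psi=\mathbb E[Y\mid do(x^*)]$ is assumed identifiable.

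A class of input models is **bounded** if constants bound all domain sizes and the treewidth of the moral graph, latents included. On such a class, variable elimination computes $\psi$ with linearly many arithmetic operations [Dechter 1999].

**Estimands.** An estimand is a rational function $\Psi$ of the cell probabilities that is defined at $P$ and is valid. Valid means that it returns the causal effect for every SCM on $\mathcal G$ with a positive distribution, wherever it is defined. This covers all formulas built from sums, differences, products and quotients.

The **influence function** of $\Psi$ is its gradient at $P$, viewed as a function $\phi$ of $\mathbf V$ and centered to have mean zero. By the delta method, the plug-in estimator has asymptotic variance $\sigma^2(\Psi)=\mathbb E[\phi^2]$. We write

$$\sigma_*^2=\inf_\Psi\sigma^2(\Psi).$$

**Adjustment sets.** We call both back-door and front-door sets adjustment sets. With $\mu(x,z)=\mathbb E[Y\mid x,z]$, their estimands are

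$$\Psi_{bd}=\sum_z\mu(x^*,z)P(z),\qquad \Psi_{fd}=\sum_zP(z\mid x^*)\sum_x\mu(x,z)P(x).$$

A set $\mathbf Z$ is a front-door set if:

- (F1) it meets every directed path from $X$ to $Y$;
- (F2) it is d-separated from $X$ once the directed edges out of $X$ are deleted;
- (F3) it is d-separated from $Y$ given $X$ once the directed edges out of $\mathbf Z$ are deleted.

**Lemma 1** [Hahn 1998; Fulcher et al. 2020; Shpitser and Pearl 2009]. *For valid sets,*

$$\sigma^2_{bd}=\sum_z\Big[\frac{P(z)^2}{P(x^*,z)}\operatorname{Var}(Y\mid x^*,z)+P(z)\big(\mu(x^*,z)-\psi\big)^2\Big],$$

$$\sigma^2_{fd}=\sum_z\Big[\sum_xP(x)\frac{P(z\mid x^*)^2}{P(z\mid x)}\operatorname{Var}(Y\mid x,z)+\frac{P(z\mid x^*)}{P(x^*)}\Big(\sum_xP(x)\mu(x,z)-\psi\Big)^2\Big]+\operatorname{Var}(\psi_X),$$

*where $\psi_x=\sum_z\mu(x,z)P(z\mid x^*)=\mathbb E[Y_{x^*}\mid X=x]$.*

**Lemma 2** [Evans and Richardson 2019; Evans 2018]. *For every diagram and finite observed domains, the nested Markov parameterization gives a rational map $\rho$, defined on all positive distributions, and a polynomial map $\Lambda$ such that:*

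1. *$\Lambda(\rho(P'))=P'$ for every positive $P'$ generated by an SCM on $\mathcal G$, and the Jacobian of $\Lambda$ at $\rho(P')$ has full column rank.*
2. *These points $\rho(P')$ contain a nonempty open subset of the parameter space.*
3. *Each coordinate of $\rho$ is a conditional probability obtained by $O(|\mathbf V|)$ rounds of marginalization and c-component factorization. Each coordinate of $\Lambda$ is an explicit inclusion–exclusion sum of products of parameters.*

**Earlier work.** Graphical comparisons of back-door sets are developed by Rotnitzky and Smucler [2020], Runge [2021] and Smucler et al. [2022]. Bhattacharya et al. [2022] derive efficient influence functions for a subclass of hidden-variable diagrams.

Recent work treats general independence constraints [Phung and Shpitser 2026], Verma constraints [Nabi et al. 2026] and all positive finite-state nested Markov models [Wei 2026]. Carone et al. [2019] propose computing efficient influence functions numerically. Our results limit the worst-case running time of any general method of this kind.

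Hardness is known for learning interventional marginals [Bhattacharyya et al. 2021] and for choosing observations in a graphical model [Krause and Guestrin 2009]. We know of no earlier complexity classification for $\sigma_*^2$.

## 4 Our Contribution

Write $A\Rightarrow B$ when both $A\to B$ and $A\leftrightarrow B$ are present. The **ladder** is the following diagram, whose skeleton has treewidth two:

$$\begin{array}{ccccccccccc}
X&\to&B_1&\Rightarrow&B_2&\Rightarrow&\cdots&\Rightarrow&B_N&\Rightarrow&Y\\
&&\updownarrow&&\updownarrow&&&&\updownarrow\\
D&\to&C_1&\Rightarrow&C_2&\Rightarrow&\cdots&\Rightarrow&C_N
\end{array}$$

**Theorem 1.** *Given an input model, an identifiable query and a rational $\tau$, deciding whether $\sigma_*^2\le\tau$ is PSPACE-complete.*

*Moreover, there are a bounded class of ladder models and a constant $c>0$ with the following property. For all rationals $0<\pi<1$ and $0<\varepsilon<(1-\pi)/13$, it is PSPACE-hard within this class to distinguish*

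$$\sigma_*^2\le1+\frac{6\varepsilon}{\pi}\qquad\text{from}\qquad\sigma_*^2\ge\frac{1-7\varepsilon}{\pi}.$$

*In these instances $x^*=1$, $P(X=1)=\pi$, and the estimand $\mathbb E[Y\mid X=1]$ has variance $1/\pi$. Every conditional probability of an observed variable given its predecessors is at least $\min\{c,\pi,\varepsilon\}$.*

With $\pi=1/2$, it is hard to tell whether the variance of the obvious estimand can be nearly halved or can barely be improved. With $\pi=\varepsilon$, the gap is $(1-7\varepsilon)/(7\varepsilon)$, which exceeds any given constant for small fixed $\varepsilon$.

One might hope to use a good estimand without computing its variance. This is also hard.

**Corollary 1.** *Fix $\kappa\ge1$. Unless PSPACE = BPP, no randomized polynomial-time algorithm does either of the following for all models $M$ in the class of Theorem 1.*

1. *Given $M$ and $\mathbf v$, evaluate $\phi_M(\mathbf v)$, where $\phi_M$ is the influence function of an estimand with variance at most $\kappa\sigma_*^2$.*
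2. *Given $M$ and polynomially many observations, output an unbiased estimate whose variance under $M$ is at most $\kappa$ times that of the best unbiased estimator. Here unbiasedness is over all SCMs on the diagram with the same laws of $X$ and $D$.*

*A #P oracle does not suffice either, unless $\mathrm{PSPACE}=\mathrm{BPP}^{\#\mathrm P}$.*

Restricting the search to adjustment sets lowers the complexity to NP.

**Theorem 2.** *Fix $\kappa>1$. On every bounded class, distinguishing "some adjustment set has variance at most $\tau$" from "all have variance above $\kappa\tau$" is in NP. It is NP-hard on one bounded class, whose diagrams have treewidth two and admit only front-door sets.*

**Theorem 3.** *On every bounded class, the variance of a given adjustment set of any size can be approximated within a factor $1+\varepsilon$, deterministically, in time polynomial in the input length and $1/\varepsilon$. No lower bound on overlap is needed beyond $P>0$.*

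Section 5 gives the hardness proofs and Section 6 the algorithms.

## 5 Hard Examples

### 5.1 Secret messages

A double edge $A\Rightarrow B$ can carry a **secret message** from a fixed alphabet $\mathbb Z_q$. The edge latent is a uniform key that is used for nothing else. The value of $A$ includes a *mask*, equal to the message plus the key, and $B$ subtracts the key.

By induction along a topological order, the messages and all unmasked outputs do not depend on the keys. So the masks are independent and uniform, and are jointly independent of those quantities. We omit their uniform factor from all distributions. Similar parity constructions appear in Shpitser and Pearl [2006] and Evans [2021].

A chain of double edges, which we call a **rail**, can therefore run a machine with bounded memory without revealing its state. The machine's rule may be random and may vary with position.

### 5.2 The ladder: hardness in Theorem 1

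**Step 1: a cycle that exists only if a machine accepts.** Fix a deterministic polynomial-space machine for a PSPACE-complete language. Modify it to keep a copy of its input and to restore its initial configuration on acceptance. On rejection it stays in a sink state. The initial configuration then recurs exactly when the input is accepted.

Encode a configuration as a string of cells, each with a constant number of bits. One step is a local rule on three adjacent cells, which we extend arbitrarily to invalid strings. XOR the encoding with that of the initial configuration, so that the initial configuration becomes $0$. Append $\lceil2\log_2(1/\varepsilon)\rceil$ bits that a step leaves unchanged.

This gives a map $\mathrm{Step}$ on $\{0,1\}^m$. The orbit of $0$ has at most $\varepsilon^22^m$ elements, and it returns to $0$ exactly when the machine accepts.

A *state* is a pair $\omega=(j,w)\in\{0,1\}\times\{0,1\}^m$. Define

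$$F(j,w)=\big(j\oplus\mathbb 1\{w'=0\},\;w'\big),\qquad w'=\begin{cases}w+1 \bmod 2^m,&j=0,\\ \mathrm{Step}(w),&j=1.\end{cases}$$

Call the states with $j=0$ *counter states*. Each of them leads to $(1,0)$. Therefore:

- If the machine accepts, one cycle $\Gamma$ of $F$ contains all $2^m$ counter states and at most $\varepsilon^22^m$ others.
- If it rejects, no counter state lies on a cycle.

This step adapts the standard hardness of reachability in succinct graphs [Papadimitriou and Yannakakis 1986].

**Step 2: the model.** Let $u=(e,j,w)$ have independent bits, all fair except that $P(j=1)=\varepsilon$. Call its law $\lambda$. The two views of $u$ are

$$c_0(u)=\omega,\qquad c_1(u)=\begin{cases}\omega,&e=0,\\F(\omega),&e=1.\end{cases}$$

Both views can be computed in one pass, with bounded memory and a common constant delay. Read $e$ and $j$ first, and then $w$ from its least significant bit. Incrementing needs a carry, and $\mathrm{Step}$ needs a buffer of three cells. One flag records whether the output is zero so far. The first coordinate of the view is written last.

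Divide the ladder into blocks of $L$ consecutive rungs, with $L$ odd. Put successive bits of $u$ on the first rung latents of successive blocks, adding constantly many blocks for the delay. Then define the mechanisms:

- $X$ has $P(X=1)=\pi$ and is ignored by $B_1$. The variable $D$ is a fair bit.
- The upper rail outputs $u$ and the lower rail outputs $c_D(u)$, one bit per block, padded with zeros.
- Each vertex publishes its block's output bit, flipped independently with probability $1/4$.
- The upper rail secretly passes $e$ to $Y$. The outcome is $(-1)^e$, with its sign flipped with probability $\varepsilon$.
- Each message alphabet contains two spare symbols that this model never sends.

All domain sizes are bounded by a constant that depends only on the fixed machine. The noise and the uniform masks give the stated bound on conditional probabilities. Also, $X$ is independent of all other variables and $Y$ is a fair sign. So $\psi=0$, and the obvious estimand has variance $1/\pi$.

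Let $\hat u$ and $\hat c$ be the blockwise majority decodings of the two rails. By Hoeffding's inequality, some $L=O(m)$ ensures

$$P\big(\hat u\ne u\text{ or }\hat c\ne c_D(u)\big)\le\frac{\varepsilon^2}{9\cdot4^{m+4}}.\tag{2}$$

The model is thus constructed in polynomial time.

**Lemma 3.** *If the machine rejects, then $\sigma_*^2\le1+6\varepsilon/\pi$.*

*Proof.* Let $n(\omega)$ count the times $t\ge0$ at which $F^t(\omega)$ is a counter state. No counter state is visited twice. Hence $n(\omega)\le2^m$ and

$$n(\omega)-n(F(\omega))=\mathbb 1\{j=0\}.$$

Put $g_1=2n$ and $g_0=\mathbb 1\{j=0\}-2n$. Then

$$g_0(c_0(u))+g_1(c_1(u))=(-1)^e\,\mathbb 1\{j=0\}=:H .$$

Use estimand (1) with $a=1-\pi$, with $g_d$ applied to $\hat c$, and with $k=g_0(c_0(\hat u))-g_1(c_1(\hat u))$. Since $X$ is independent of everything else, its influence function is

$$\phi=\frac{XY}{\pi}-\Big(\frac X\pi-1\Big)\big(2r_D-\mathbb E[2r_D\mid D]\big).$$

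When decoding is correct, $2r_D=H$. Compare $\phi$ with

$$\phi_0=\frac{XY}\pi-\Big(\frac X\pi-1\Big)H=Y+\Big(\frac X\pi-1\Big)(Y-H).$$

We have $\mathbb E(Y-H)^2=4\varepsilon(1-\varepsilon)+\varepsilon\le5\varepsilon<1$. Therefore, in the $L^2(P)$ norm,

$$\|\phi_0\|^2=1+(1/\pi-1)\,\mathbb E(Y-H)^2\le\min\{1+5\varepsilon/\pi,\;1/\pi\}.$$

Always $|2r_D-H|\le2^{m+4}$, so (2) gives $\|2r_D-H\|\le\varepsilon/3$. Since $\mathbb E[H\mid D]=0$, it follows that $\|\phi-\phi_0\|\le\varepsilon/(3\sqrt\pi)$. Thus $\|\phi\|^2\le\|\phi_0\|^2+\varepsilon/\pi$. ∎

**Lemma 4.** *If the machine accepts, there is a function $s$ of the observed variables with*

$$\mathbb Es=0,\qquad|s|\le1/\varepsilon,\qquad\mathbb Es^2\le\pi(1+3\varepsilon),$$

*such that $\mathbb E[\phi s]\ge1-2\varepsilon$ for the influence function $\phi$ of every estimand. Hence $\sigma_*^2\ge(1-7\varepsilon)/\pi$.*

*Proof.* We first construct a perturbation that neither view can detect. Define the signed measure

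$$\nu(e,\omega)=(-1)^e\,2^{-m-1}\,\mathbb 1\{\omega\in\Gamma\}.$$

Its image under $c_0$ is zero, because the two values of $e$ cancel. Its image under $c_1$ is zero, because $F$ permutes $\Gamma$. Also

$$\sum_u(-1)^e\nu(u)\ge1,\qquad\sum_u\frac{\nu(u)^2}{\lambda(u)}\le\frac1{1-\varepsilon}+\varepsilon\le1+3\varepsilon,\qquad\frac{|\nu|}{\lambda}\le\frac1\varepsilon.\tag{3}$$

Let $\beta$ collect $Y$ and the published upper bits, and let $\gamma$ collect the published lower bits. Their conditional laws are $K(\beta\mid u)$ and $K'(\gamma\mid c_d(u))$. Set

$$\Delta_0(x,\beta;d,\gamma)=\mathbb 1\{x=1\}\sum_u\nu(u)K(\beta\mid u)K'(\gamma\mid c_d(u)),\qquad\Delta=P(x)P(d)\Delta_0 .$$

Then $s=\Delta/P$ equals $X\cdot\mathbb E[\nu(u)/\lambda(u)\mid\mathbf V]$. It has mean zero because $\nu$ has total mass zero. Its two bounds follow from (3) and Jensen's inequality.

We next show that validity determines the derivative of every estimand along $\Delta$. A *strategy* $\xi=(\beta_0,\beta_1,\gamma_0,\gamma_1)$ prescribes the outputs $\beta=\beta_X$ and $\gamma=\gamma_D$. Let $P_\xi$ be the resulting law, with uniform masks and with the laws of $X$ and $D$ unchanged.

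For $0\le t<1$, the mixture $(1-t)P+tP_\xi$ is positive and is generated by an SCM on the ladder. To build that SCM, add to the first rung latent a switch that is on with probability $t$. When it is off, run the original model. When it is on, use the spare symbols to pass $X$ along the upper rail and $D$ along the lower rail, and output $\beta_X$ and $\gamma_D$.

On these mixtures the effect is the linear functional $\ell(P')=\sum_{\mathbf v}xy\,P'(\mathbf v)/\pi$. Differentiating at $t=0$ gives, for every estimand,

$$\sum_{\mathbf v}\phi(\mathbf v)(P_\xi-P)(\mathbf v)=\ell(P_\xi-P).\tag{4}$$

It remains to show that $\Delta$ lies in the span of the differences $P_\xi-P$. Let $\mathcal A$ be the space of functions $f(x,\beta)$ whose sum over $\beta$ does not depend on $x$. It is spanned by the functions $\mathbb 1\{\beta=\beta_x\}$. Define $\mathcal C$ likewise for $(d,\gamma)$.

For fixed $(d,\gamma)$, the sum of $\Delta_0$ over $\beta$ is zero for both values of $x$, since $\nu$ has zero image under $c_d$. For fixed $(x,\beta)$, its sum over $\gamma$ does not depend on $d$. So, as a matrix, $\Delta_0$ has columns in $\mathcal A$ and rows in $\mathcal C$. It therefore lies in $\mathcal A\otimes\mathcal C$. (This is the familiar fact that deterministic local strategies span the no-signaling space; see Pironio [2005].)

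Hence $\Delta=\sum_\xi a_\xi P_\xi$. Comparing total masses gives $\sum_\xi a_\xi=0$, so $\Delta=\sum_\xi a_\xi(P_\xi-P)$. By (4) and (3),

$$\mathbb E[\phi s]=\ell(\Delta)=(1-2\varepsilon)\sum_u(-1)^e\nu(u)\ge1-2\varepsilon .$$

Cauchy–Schwarz now gives

$$\mathbb E\phi^2\ge\frac{(1-2\varepsilon)^2}{\pi(1+3\varepsilon)}\ge\frac{1-7\varepsilon}\pi.\qquad∎$$

Lemmas 3 and 4 prove the hardness claims of Theorem 1. Lemma 4 uses only differentiability at $P$ and validity on the mixtures. Hardness therefore persists if arbitrary differentiable estimands are allowed.

The role of additive functions $g_0+g_1$ is closely related to efficient estimation with known marginals [Bickel, Ritov and Wellner 1991].

### 5.3 Proof of Corollary 1

Take $\pi=\varepsilon<1/14$, a power of two small enough that $7\kappa<(1-9\varepsilon)/\varepsilon$. Suppose that one of the two algorithms exists.

In case 1, put $Z=\phi_M(\mathbf V)$ and $n=1$. In case 2, put $Z=\sqrt n\,T$, where $T$ is the estimate from $n$ observations. In both cases $Z$ can be sampled under $M$ in polynomial time. Comparison with the obvious estimand, or with the sample mean of $XY/\pi$, gives $\mathbb EZ^2\le\kappa/\pi$.

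*If the machine rejects,* then $\mathbb EZ^2\le7\kappa$. In case 1 this is Lemma 3. In case 2, compare with the sample mean of $XY/\pi-(X/\pi-1)2r_D$. It is unbiased by the two independences of Section 2, and the bounds in Lemma 3 apply to it unchanged.

*If the machine accepts,* put $S=n^{-1/2}\sum_is(\mathbf V_i)$. Then $\mathbb E[ZS]\ge1-2\varepsilon$. In case 1 this is Lemma 4. In case 2, apply the proof of that lemma to the polynomial $P'\mapsto\mathbb E_{P'}T$, whose derivative along $\Delta$ is $\mathbb E[ZS]$.

Let $\bar Z$ be $Z$ clipped to $[-A,A]$. In the accepting case $\mathbb ES^4\le3/\varepsilon^4$, so the Hölder and Markov inequalities give

$$\big|\mathbb E[(Z-\bar Z)S]\big|\le\|Z\|_2\,\|S\|_4\,P(|Z|>A)^{1/4}\le\varepsilon$$

for a large enough constant $A=A(\kappa,\varepsilon)$. Hence

$$\mathbb E\bar Z^2\ge\frac{(1-3\varepsilon)^2}{\pi(1+3\varepsilon)}\ge\frac{1-9\varepsilon}{\varepsilon}>7\kappa .$$

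A constant number of samples of the bounded variable $\bar Z^2$ therefore decides acceptance with bounded error. The argument is unchanged if the algorithm has an oracle. ∎

### 5.4 Front-door sets: hardness in Theorem 2

**Step 1: a selection problem.** Items $1,\dots,N$ carry integers $t_i$ of polynomial magnitude and are split into $J$ consecutive groups. Call a set of items *good* if it meets every group and contains no three distinct items whose integers sum to zero.

Deciding whether a good set exists is NP-hard. Given a 3-CNF formula with $m$ literal occurrences, make each clause a group and give occurrence $i$ the integer $t_i=3m^3+i+2mi^2$. For each contradictory pair $\{i,i'\}$, add a singleton group with integer $-(t_i+t_{i'})$.

The sum $t_i+t_{i'}$ determines $\{i,i'\}$. Every negative integer exceeds every positive one in magnitude. So the zero-sum triples are exactly the contradictory pairs together with their singletons. A good set therefore exists exactly when the formula is satisfiable.

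**Step 2: the diagram.** Take the edges

$$X\to R_1\Rightarrow\cdots\Rightarrow R_N,\qquad S_N\Rightarrow\cdots\Rightarrow S_1\Rightarrow Y,\qquad X\leftrightarrow Y,$$

and, for every $i$, the rung $R_i\Rightarrow A_i\to W_i\to S_i$. The skeleton is a subdivided ladder. There is no back-door set, because of $X\leftrightarrow Y$.

A front-door set contains no $S_i$. Otherwise the one nearest $Y$ violates (F3), through a bidirected edge followed by a directed path.

It also contains $A_i$ or $W_i$ for every $i$. Otherwise, by (F1), the directed path through rung $i$ meets the set last at some $R_{i'}$. Replacing the next edge by its bidirected twin violates (F3).

Conversely, choosing exactly one of $A_i,W_i$ for each $i$ gives a front-door set. Condition (F1) is clear. Condition (F2) holds because $Y$ is a collider. For (F3), all rungs are cut, and the remaining route $R_1\leftarrow X\leftrightarrow Y$ is blocked by $X$.

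**Step 3: the model.** Put

$$\delta=2^{-N},\qquad h=1+\max_i|t_i|,\qquad\eta=\delta^{hN}.$$

Let $x^*=1$ and $P(X=1)=\eta$. The $R_i$ and $S_i$ publish only masks. The $R$-rail generates the bits $A_i$ with the following laws.

- Given $X=1$, the law $f_1$ is uniform on strings with three ones with probability $1-\eta$. It is uniform on all strings otherwise.
- Given $X=0$, the law $f_0$ is an equal mixture of two product laws. One has $P(A_i=1)=\delta^{h+t_i}$ and the other has $P(A_i=1)=\delta^{h-t_i}$.

The $W_i$ are independent fair signs that ignore the $A_i$. The $S$-rail picks a uniform group and multiplies its signs. The outcome $Y$ is this product, flipped with probability $1/4$.

Both rails can sample sequentially with bounded memory. The distribution is positive, and all table entries have polynomial length.

**Step 4: the variances.** For a front-door set $\mathbf Z$, let $T=\{i:A_i\in\mathbf Z\}$. Let $b$ be $1/(4J^2)$ times the number of groups all of whose $W_i$ lie in $\mathbf Z$. Then $b=\operatorname{Var}(\mathbb E[Y\mid\mathbf Z])\le1/4$, and Lemma 1 gives

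$$\sigma_{fd}^2=(1-b)\big(\eta+(1-\eta)\chi\big)+\frac b\eta,\qquad\chi=\sum_{a\in\{0,1\}^T}\frac{f_1(a)^2}{f_0(a)}\ge1 .$$

Write $|a|$ for the number of ones in $a$, and $t(a)=\sum_ia_it_i$. Since $N\delta\le1/2$,

$$\tfrac14\,\delta^{h|a|-|t(a)|}\le f_0(a)\le\delta^{h|a|-|t(a)|}.$$

Suppose that $T$ is good. Choose $A_i$ for $i\in T$ and $W_i$ otherwise, so that $b=0$. If $|a|\le3$, then $f_0(a)\ge\delta^{3h-1}/4$. If $|a|>3$, then $f_1(a)\le\eta\le4f_0(a)$. Hence $\sigma^2_{fd}\le\chi\le4\delta^{1-3h}$.

Suppose instead that no good set exists, and take any front-door set. If $b>0$, then $\sigma_{fd}^2\ge1/(4N^2\eta)$. If $b=0$, then $T$ meets every group and so contains a zero-sum triple. That triple alone gives $\chi\ge N^{-6}\delta^{-3h}$. In both cases $\sigma_{fd}^2\ge\delta^{-3h}/(4N^6)$.

The ratio of the two bounds is $2^N/(16N^6)$, which exceeds $\kappa$ for large $N$. ∎

## 6 Algorithms

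### 6.1 The best estimand in polynomial space

We complete Theorem 1 with the standard information bound, applied to the parameters of Lemma 2.

1. Compute $P$ and $\rho(P)$ from $M$.
2. Compute the Jacobian $\mathbf J$ of $\Lambda$ at $\rho(P)$.
3. Compute $g=\mathbf J^\top\nabla\Psi_0(P)$, where $\Psi_0$ is the formula returned by the ID algorithm [Shpitser and Pearl 2006].
4. Form $I=\mathbf J^\top\operatorname{diag}(P)^{-1}\mathbf J$ and return $g^\top I^{-1}g$.

*Correctness.* Let $\Psi$ be any estimand. By Lemma 2, the rational functions $\Psi\circ\Lambda$ and $\Psi_0\circ\Lambda$ agree on an open set, so they are identical. For the same reason, the coordinates of $\Lambda$ sum to one identically. Thus $\mathbf J^\top\phi=g$, and Cauchy–Schwarz gives $\sigma^2(\Psi)\ge g^\top I^{-1}g$.

For the converse, put $\phi_*=\operatorname{diag}(P)^{-1}\mathbf JI^{-1}g$ and $r=\Lambda\circ\rho$. The function

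$$\Psi_*(P')=\Psi_0(r(P'))+\phi_*^\top\big(P'-r(P')\big)$$

is an estimand. Since $\mathbf J^\top\phi_*=g$, its gradient at $P$ is $\phi_*$. This has mean zero and variance $g^\top I^{-1}g$. So $\sigma_*^2=g^\top I^{-1}g$, the efficiency bound of the nested Markov model.

*Space.* With forward-mode differentiation, the four steps consist of polynomially many layers of rational arithmetic on exponentially large arrays, and one matrix inversion. All numbers have at most exponential length. Iterated sums and products, quotients and matrix inversion have uniform Boolean circuits of depth polylogarithmic in their input length [Borodin, Cook and Pippenger 1983].

The whole computation therefore has uniform circuits of polynomial depth, so it runs in polynomial space [Borodin 1977]. No treewidth bound is needed here. ∎

### 6.2 Approximating the variance of an adjustment set

We now prove Theorem 3. The sums in Lemma 1 have exponentially many terms, and their denominators do not factor over the diagram. We round only the denominators and keep the numerators exact.

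Geometric rounding has been used for influence diagrams [Mauá et al. 2012] and for total variation distance [Feng et al. 2024]. Here the exact numerators handle the cancellation inside squared differences.

**Reduction to one sum.** Compute $\psi$, $P(x)$ and $\psi_x$ exactly by variable elimination. For $\psi_x$, keep the table of $X$ and substitute $x^*$ in the tables of its children.

Let $p_z$ be the vector $(P(x,y,z))_{x,y}$. By Lemma 1, each variance is a known nonnegative constant plus

$$\sum_z\frac{Q(p_z)}{G(p_z)},\qquad G(p_z)=\prod_xP(x,z)^3.$$

Here $Q$ is an explicit polynomial of bounded degree with $Q(p_z)\ge0$. The polynomial $G$ has bounded degree and nonnegative coefficients.

Variable elimination computes $p_z$ on a binary tree with $n$ nodes, where $n$ is linear in the model size. The leaves are the probability tables and one evidence indicator for each variable of $\mathbf Z$. Each internal node multiplies two tables and sums out some variables other than $X$ and $Y$. This is a bilinear map with nonnegative coefficients, on vectors of bounded dimension.

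**Algorithm.** Fix $\delta>0$. Each assignment to the evidence below a node has an exact table at that node. It also has a *rounded table*, obtained by rounding nonzero entries down to powers of $1+\delta$ at every node of the subtree. A *bin* consists of the assignments with the same rounded table.

1. For each nonempty bin, store the sum over its assignments of every monomial, of degree at most $\deg Q$, in the exact table. At a leaf, compute these sums directly.
2. At an internal node, process each pair of child bins. Their rounded tables determine the parent bin.
3. Expand each parent monomial in the entries of the two children. Sum it over the pair using the stored moments, and add the result to the parent bin.
4. At the root, recover the sum of $Q$ over each bin from its moments. Divide by $G$ evaluated at the bin's rounded table, and add over bins.

*Correctness.* Step 3 is exact. The two subtrees have disjoint evidence variables, and bilinearity keeps the degree in each child at most $\deg Q$.

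By induction, each rounded entry is within a factor $(1+\delta)^n$ of the exact one. Each denominator is therefore within a factor $(1+\delta)^{n\deg G}$. Since every $Q(p_z)\ge0$, the same factor bounds the error of the total. For $\varepsilon\le1$, take $\delta=\varepsilon/(2n\deg G)$.

*Time.* The logarithm of every nonzero entry is polynomially bounded in the input length. Tables have bounded dimension, so there are polynomially many bins. The moments have polynomial length, since a fixed power of the product of the input denominators is a common denominator for them. ∎

Membership in NP in Theorem 2 follows: guess a set, check its graphical criterion, and approximate its variance within a factor below $\sqrt\kappa$.

## 7 Limitations

- The hardness results are worst-case statements. The domains are bounded but not binary.
- In Theorem 1 the observed conditional probabilities are bounded below, but some mechanisms are partly deterministic given the latents. Theorem 2 uses exponentially small probabilities.
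- The good estimand of Lemma 3 has exponentially large coefficients. Our results concern asymptotic variance and unbiased estimation. They do not settle the complexity of minimizing finite-sample risk over biased estimators.
- Theorem 3 takes a model as input, and the degree of its running time grows quickly with treewidth and domain size.

## 8 Conclusion

For discrete models of bounded treewidth and domain size, comparing a given list of adjustment sets to any fixed accuracy takes polynomial time. Searching all adjustment sets is NP-hard, and searching all estimands is PSPACE-complete, even when the model is known. Unless PSPACE = BPP, a polynomial-time method for choosing estimands must restrict its inputs by more than treewidth, domain size and overlap, or give up any constant-factor guarantee on variance.
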